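# LOGARITHMIC RANK GROWTH OF SPECTRAL PROXIMAL UPDATES FOR DISTRIBUTED LOW-RANK REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed low-rank regression is often fitted by alternating gradient steps with singular-value soft thresholding. With $p$ predictors and $q$ responses, a round is usually charged $2pq$ scalars, although an iterate of rank $k$ needs only $2pk$. The cost therefore depends on the ranks of the intermediate iterates, which existing theory controls only near the solution or under restricted curvature. In this article, we determine how fast these ranks can grow. Suppose that the signal has rank $r$ and that the penalty $\lambda$ is at least twice the noise score $\varepsilon$. Then the worst-case rank after $t$ proximal-gradient steps from zero is $r\{1+\log t/\log(\lambda/\varepsilon)\}$, up to absolute constants. The upper bound holds for every design, dimension, and signal strength, and it survives when the gradient step is replaced by arbitrary contractions of the predictor space. We use this generality to construct an accelerated method in which every message after the first has logarithmic rank. Its number of vector queries is optimal among deterministic protocols up to one logarithmic factor.

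## 1 INTRODUCTION

A $p\times q$ coefficient matrix of small rank has far fewer than $pq$ free parameters. Distributed methods that estimate it nevertheless commonly send $pq$ numbers in each direction in every round (Anonymous, 2026; D4R, 2026). For the stabilized spectral proximal method, Anonymous (2026) shows that such an exchange is cheaper than uploading sufficient statistics for only about $p/(4q)$ rounds. However, a worker needs only the column space of an iterate to supply its gradient. This leads to our question: how large can the ranks of the computed iterates become before they converge?

The efficiency of singular-value thresholding has long rested on the observation that its iterates tend to have low rank (Cai et al., 2010; Mazumder et al., 2010). Most rank guarantees concern the minimizer. They include rank consistency (Bach, 2008; Lee et al., 2015) and tuning rules that cap its rank (Shang & Kong, 2019). McRae (2024) bounds the rank of the minimizer under restricted isometry and points out that ordinary proximal-gradient iterates have no such guarantee. The rank results of Anonymous (2026) apply after the convex stage has ended. In the first simulation of that paper, the convex stage ends at mean rank 11.94 out of 12, for a signal of rank three.

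Results on iterates require more. Their rank is controlled near a solution (Liang et al., 2017; Garber, 2021), or along a warm-started homotopy under restricted eigenvalue conditions (Eghbali & Fazel, 2017). Other methods truncate each step, using a known bound on the rank of the solution (Allen-Zhu et al., 2017; McRae, 2024; Garber, 2026). For a general design and a cold start, we know of no bound better than the elementary one: each step adds at most $r$ to the rank, so that $t$ steps give rank at most $rt$.

In this article, we show that the growth is logarithmic and derive the consequences for communication.

First, we bound the rank of every proximal-gradient iterate by $r+13r(1+\log t)/\log(\lambda/\varepsilon)$ whenever $\lambda>\varepsilon$. Nothing is assumed about the design or the signal strength. The bound stops growing when $t$ reaches the order of the inverse curvature. For $\lambda\ge2\varepsilon$, explicit designs attain it up to an absolute constant.

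Second, we obtain acceleration without losing low rank. We replace Nesterov extrapolation by a fixed-point calculation that needs no communication. The resulting method has the same objective guarantee as the convex stage of Anonymous (2026), and it also converges at the accelerated linear rate. It needs neither the rank nor the curvature as input.

Third, we show that the method is cheaper than uploading sufficient statistics for a number of rounds of order $p/(r\log p)$, whatever the value of $q$. A lower bound shows that its number of vector queries is nearly optimal.

Section 2 fixes the model and Section 3 describes the updates. Section 4 states the results, Section 5 discusses their limits, and Appendix S1 contains the proofs.

## 2 DISTRIBUTED REGRESSION AND VECTOR QUERIES

We use the model and metric of Anonymous (2026). Worker $s$ holds $X_s\in\mathbb R^{n_s\times p}$ and $Y_s=X_sB^\star+E_s\in\mathbb R^{n_s\times q}$, and worker 1 is the master. The stacked matrices $X,Y,E$ have $N$ rows, and $X\ne0$. Put $\widehat\Sigma_s=X_s^\top X_s/n_s$ and $\widehat\Sigma=X^\top X/N$. For $\tau>0$, the metric is

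$$H=\widehat\Sigma_1+(1+\tau)\Big\{\sum_s\frac{n_s}{N}\lambda_{\max}(\widehat\Sigma_s)\Big\}I_p .$$

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. Singular values $\sigma_j$ are decreasing and are extended by zeros. The map $\mathrm{SVT}_\lambda$ replaces each singular value $z$ by $(z-\lambda)_+$. It is nonexpansive in Frobenius norm and does not enlarge the column space. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

In the coordinate $C=H^{1/2}B$, the convex stage minimizes

$$F(C)=\tfrac12\langle MC,C\rangle-\langle A,C\rangle+\lambda\|C\|_*,$$

where $\lambda>0$ and

$$M=H^{-1/2}\widehat\Sigma H^{-1/2},\qquad A=H^{-1/2}X^\top Y/N=MH^{1/2}B^\star+\widetilde W,\qquad \widetilde W=H^{-1/2}X^\top E/N .$$

Let $\mathcal R$ be the range of $M$, and let $\kappa_+$ be its smallest positive eigenvalue. Lemmas 1 and 3 of Anonymous (2026) show that $0\preceq M\preceq(1+\tau)^{-1}I_p$, that $F$ has a unique minimizer $\widehat C$, and that the columns of $A$ and $\widehat C$ lie in $\mathcal R$. Expanding the quadratic at $\widehat C$ gives

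$$F(C)-F(\widehat C)\ge\tfrac12\|M^{1/2}(C-\widehat C)\|_F^2=\frac1{2N}\|XH^{-1/2}(C-\widehat C)\|_F^2. \tag{1}$$

**Condition 1.** *For an integer $r\ge1$ and a number $0<\varepsilon<\lambda$, we have $\sigma_{r+1}(A)\le\varepsilon$.*

Condition 1 holds whenever $\operatorname{rank}(XB^\star)\le r$ and $\|\widetilde W\|\le\varepsilon<\lambda$, which is the usual requirement that the penalty exceed the noise score. The master can also check it directly, because the first gradient is $-A$.

The master obtains $A$ by one upload of $pq$ scalars per worker. In a *vector query*, it broadcasts $H^{-1/2}v$, receives each $\widehat\Sigma_sH^{-1/2}v$, and forms $Mv$. This costs $2p$ scalars per remote worker. A round with full gradients amounts to $q$ vector queries.

## 3 SPECTRAL PROXIMAL UPDATES WITH LOW-RANK MESSAGES

### 3.1 Plain updates

The *plain iterates* are the proximal-gradient iterates

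$$C_0=0,\qquad C_{t+1}=\mathrm{SVT}_\lambda\{(I_p-M)C_t+A\}. \tag{2}$$

The master computes $MC_t$ by querying a basis of the column space $\operatorname{col}(C_t)$. The step therefore costs $2p\operatorname{rank}(C_t)$ scalars, with no approximation.

### 3.2 Subspace updates

To accelerate, the master keeps the answers to all earlier queries. If $\Pi$ projects onto their span, it can evaluate $M\Pi C$ for any $C$ without communication. Algorithm 1 runs the update with $\Pi C$ in place of $C$ until it converges, and then queries the new directions.

**Algorithm 1** Subspace spectral proximal estimation

1. Given $T\ge1$, $\lambda$, and a damping level $0\le\mu<1$, collect $A$. Set $C_0=0$ and $\mathcal U_0=\{0\}$.
2. For $t=1,\dots,T$, with $\Pi_{t-1}$ the orthogonal projection onto $\mathcal U_{t-1}$:
   - Starting from zero, iterate the map $C\mapsto\mathrm{SVT}_\lambda\{(1-\mu)(I_p-M)\Pi_{t-1}C+A\}$ at the master. Let $C_t$ be its limit.
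   - Set $\mathcal U_t=\mathcal U_{t-1}+\operatorname{col}(C_t)$, and query a basis of $\mathcal U_t\cap\mathcal U_{t-1}^\perp$.
3. Return $H^{-1/2}C_T$.

Subspace methods for nuclear-norm and low-rank problems appear in Hsieh & Olsen (2014) and Wang et al. (2016). Our rate proof adapts the classical argument that mutually orthogonal steps give acceleration (Nemirovski & Yudin, 1983; Drori & Taylor, 2020). The main difficulty is to bound how many directions a round adds.

### 3.3 SCAD refinement

The second stage of Anonymous (2026) continues (2) with $\mathrm{SVT}_\lambda$ replaced by the thresholding map of the smoothly clipped absolute deviation (SCAD) penalty at level $\lambda_2$. We use only two properties of this map. It sends each singular value $z$ into $[0,z]$, and it sends $z$ to zero when $z\le\lambda_2$.

## 4 THEORETICAL RESULTS

### 4.1 Rank of the computed iterates

For $x\ge1$, define

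$$k(x)=r+\frac{13\,r\,(1+\log x)}{\log(\lambda/\varepsilon)} .$$

The main theorem treats a recursion that contains both (2) and the inner iteration of Algorithm 1. We interpret $3/0$ as infinity.

**Theorem 1.** *Let $0<\varepsilon<\lambda$ and $0\le\kappa<1$. Let $Q$ be an orthogonal projection on $\mathbb R^q$ with $\operatorname{rank}(I_q-Q)\le r$. Suppose that $C_0=0$ and, for all $t\ge0$,*

$$C_{t+1}=\mathrm{SVT}_\lambda(L_tC_t+A_t),\qquad\|L_t\|\le1-\kappa,\qquad\|A_tQ\|\le\varepsilon .$$

*Then $\operatorname{rank}(C_t)\le k\{t\wedge(3/\kappa)\}$ for every $t\ge1$.*

The matrices $L_t$ need not be symmetric, and $A_t(I_q-Q)$ may be arbitrarily large. Theorem 1 therefore also covers a design that changes between rounds, provided each gradient step is nonexpansive and each noise score is at most $\varepsilon$. In that case $Q$ projects onto $\ker(B^\star)$.

Under Condition 1, let $Q$ remove the leading $r$ right singular vectors of $A$. The plain iterates have columns in $\mathcal R$, so we may take $L_t$ to be $I_p-M$ on $\mathcal R$ and zero on $\mathcal R^\perp$. This gives the following bound.

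**Corollary 1.** *Under Condition 1, the plain iterates satisfy $\operatorname{rank}(C_t)\le k\{t\wedge(3/\kappa_+)\}$ for every $t\ge1$.*

The next theorem shows that the logarithm is necessary.

**Theorem 2.** *Let $n\ge2$ and $r\ge1$ be integers, and let $\rho=\varepsilon/\lambda\in(0,1)$.*

*(a) Let $0<\tau\le1$ and $t_n=(200/\rho)^{3(n-1)}$. There is a regression problem with $p=q=nr$, $\operatorname{rank}(B^\star)=r$, $\|\widetilde W\|=\varepsilon$, and $1/\kappa_+\le t_n$ whose plain iterates have rank $nr$ for all $t\ge t_n$.*

*(b) For every integer $t\ge\sum_{l=0}^{n-1}\rho^{-l}$, some recursion satisfying the hypotheses of Theorem 1 with $\kappa=0$ has $\operatorname{rank}(C_t)=nr$.*

If $\rho\le1/2$, then $3\log(200/\rho)\le26\log(1/\rho)$. Rank $r$ is attained by any sufficiently strong noiseless signal under an isotropic design. Thus, for $\lambda\ge2\varepsilon$ and $\tau\le1$, Corollary 1 and part (a) give

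$$\max\operatorname{rank}(C_t)\asymp r\Big\{1+\frac{\log t}{\log(\lambda/\varepsilon)}\Big\}. \tag{3}$$

The maximum is over all dimensions and all problems satisfying Condition 1, and the implied constants are absolute. Part (b) shows that, for every ratio $\lambda/\varepsilon>1$, the constant 13 in Theorem 1 cannot be replaced by a number below one.

Part (b) also explains the logarithm. A strong signal can shield about $r$ noise directions from shrinkage in each step. A direction last shielded $j$ steps ago is still present only if it was shielded for a time proportional to $j$. The number of survivors is therefore governed by the harmonic sum $\sum_{j\le t}r/j$.

### 4.2 Acceleration and refinement at low rank

The inner iteration of Algorithm 1 uses the nonsymmetric matrix $(1-\mu)(I_p-M)\Pi_{t-1}$. Theorem 1 applies to it and bounds the size of every round.

**Theorem 3.** *Under Condition 1, the limits in Algorithm 1 exist, and every $C_t$ has rank at most $k\{3/(\mu\vee\kappa_+)\}$. Moreover,*

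$$F(C_T)-F(\widehat C)\le\Big\{\frac{2}{(T+1)^2}+\frac\mu2\Big\}\|\widehat C\|_F^2 .$$

*If $\mu=0$, $0<\eta<1$, and $T\ge6\kappa_+^{-1/2}\lceil\log(1/\eta)\rceil$, then $\|C_T-\widehat C\|_F\le\eta\|\widehat C\|_F$.*

With $\mu=0$, the objective bound equals the one obtained with full gradients in Theorem 6 of Anonymous (2026). With $\mu=(T+1)^{-2}$, each round makes at most $k\{3(T+1)^2\}$ queries, however ill-conditioned the design is. By (1), stopping after $T$ rounds then adds at most $\sqrt5\|\widehat C\|_F/(T+1)$ to any bound on the root prediction error of $\widehat C$. Appendix S1.4 also treats finitely many inner iterations.

**Proposition 1.** *Suppose that Condition 1 holds and $\lambda_2\ge\varepsilon/\kappa_+$. If the SCAD refinement starts from a plain iterate or an iterate of Algorithm 1, then every refinement update has rank at most $r$.*

The hypotheses of Theorem 7 and Corollary 33 of Anonymous (2026) imply this requirement on $\lambda_2$, with $\varepsilon=\|\widetilde W\|$. Proposition 1 gives only an upper bound on the rank, but it needs no signal separation and no minimum duration of the convex stage.

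### 4.3 Communication and information from vector queries

Run Algorithm 1 for $T_1$ rounds with $\mu=(T_1+1)^{-2}$, followed by $T_2$ refinement updates. Put $k_1=k\{3(T_1+1)^2\}$. Adding the setup scalar, the first upload, and the queries gives the following count.

**Corollary 2.** *Under the hypotheses of Proposition 1, each remote worker exchanges at most*

$$1+pq+2p(T_1k_1+T_2r)$$

*scalars. This is below the sufficient-statistic count $p(p+1)/2+pq$ whenever $4(T_1k_1+T_2r)\le p$.*

The count with full gradients is $1+2pq(T_1+T_2)$. For $\lambda\ge2\varepsilon$, Corollary 2 replaces the break-even number of rounds $p/(4q)$ by a quantity of order $p/(r\log p)$.

For $\lambda\ge2\varepsilon$, Theorem 3 also shows that relative error $\eta$ is reached after

$$O\big\{r\,\kappa_+^{-1/2}\log(e/\eta)\,\log(e/\kappa_+)\big\} \tag{4}$$

vector queries. To assess (4), consider any deterministic protocol that receives $A$, $\lambda$, and $\|M\|$, makes adaptive vector queries, and returns a matrix $C$. Let $\ell=(1+\tau)^{-1}$.

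**Theorem 4.** *Fix $\lambda>0$, $q\ge r\ge1$, $n\ge0$, and $0<\kappa<\ell$. For all sufficiently large $p$ and every such protocol with $n$ queries, there is a noiseless problem with $\operatorname{rank}(B^\star)=r$ and $M\succeq\kappa I_p$ on which*

$$\|C-\widehat C\|_F\ge\frac12\Big(\frac{\sqrt\ell-\sqrt\kappa}{\sqrt\ell+\sqrt\kappa}\Big)^{1+n/r}\|\widehat C\|_F .$$

Relative error $\eta<1/2$ thus requires at least $\tfrac r2(\sqrt{\ell/\kappa}-1)\log\{1/(2\eta)\}-r$ queries. For fixed $\tau$ and small $\kappa$ and $\eta$, this matches (4) except for its last factor. Theorem 22 of Anonymous (2026) counts the queries needed to identify the Gram matrix, whereas Theorem 4 counts those needed to approximate the estimator.

## 5 DISCUSSION

Proximal-gradient iterates in multivariate regression stay at low rank from the first step, without truncation or warm starts. The reason is that the design acts only on the predictor side, so it cannot carry the signal into new response directions. Only thresholding mixes the response directions, and its cumulative effect is logarithmic.

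Two questions remain open. Theorem 1 does not cover Nesterov extrapolation, so we replace the extrapolated recursion of Anonymous (2026) and do not bound its ranks. We also do not know whether the last factor in (4) can be removed.

Algorithm 1 saves communication at the price of more computation at the master and storage for the queried vectors. The counts concern exact scalars, and Theorem 4 concerns deterministic vector queries. The constants are not optimized, so the rank bounds improve on $q$ only when $q$ is much larger than $r$. We report no numerical experiments.

## S1 PROOFS

If $\mathrm{SVT}_\lambda(Z)Q$ always equalled $\mathrm{SVT}_\lambda(ZQ)$, then $C_tQ$ would remain zero in Theorem 1. We first bound the discrepancy between these two matrices, uniformly in the size of $Z$. We then sum the discrepancies at a scale that grows as we move backward in time.

### S1.1 Thresholding and restriction to a subspace

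In this subsection, $Q$ is an orthogonal projection with $\operatorname{rank}(I_q-Q)\le r$. For a symmetric matrix $S$ and an orthogonal projection $P$, let $S_P$ be the compression of $S$ to the range of $P$, and put $P^\perp=I_q-P$. Given $Z\in\mathbb R^{p\times q}$, we write $S=Z^\top Z$ and $h(x)=(\sqrt x-\lambda)_+^2$, so that

$$\mathrm{SVT}_\lambda(Z)^\top\mathrm{SVT}_\lambda(Z)=h(S).$$

For $w>0$, the quantity $\Psi_w(C)=\sum_j\{1\wedge\sigma_j(C)^2/w^2\}$ is a smoothed count of the singular values above $w$.

**Lemma 1.** *For every $Z$ and every $w>0$,*

$$\Psi_w\{\mathrm{SVT}_\lambda(Z)Q\}\le\Psi_w\{\mathrm{SVT}_\lambda(ZQ)\}+4r\lambda/w .$$

The proof estimates a trace defect of the kind studied by Laptev & Safarov (1996). Their estimate uses the Hilbert–Schmidt norm of an off-diagonal block. That norm grows with the signal here, so we use the rank of the block.

*Proof.* We reduce the claim to hinge functions and bound their trace defect in two ways.

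*Step 1: Small scales.* Since $Z-ZQ$ has rank at most $r$,

$$\sigma_{j+r}\{\mathrm{SVT}_\lambda(Z)Q\}\le\{\sigma_{j+r}(Z)-\lambda\}_+\le\sigma_j\{\mathrm{SVT}_\lambda(ZQ)\}.$$

The first value of $\Psi_w$ thus exceeds the second by at most $r$. This proves the lemma for $w\le4\lambda$.

*Step 2: Reduction to a trace defect.* Let $w>4\lambda$ and $y=w+\lambda$. Let $P\preceq Q$ project onto the eigenvectors of $S_Q$ with eigenvalue at most $y^2$, and let $\nu=\operatorname{rank}(Q-P)$. Then $(Q-P)SP=0$, and hence

$$\|PSP\|\le y^2,\qquad\operatorname{rank}(P^\perp SP)=\operatorname{rank}\{(I_q-Q)SP\}\le r. \tag{5}$$

By construction, $\Psi_w\{\mathrm{SVT}_\lambda(ZQ)\}=\nu+w^{-2}\operatorname{tr}h(S_P)$. The matrices $\mathrm{SVT}_\lambda(Z)Q$ and $\mathrm{SVT}_\lambda(Z)P$ differ by a matrix of rank at most $\nu$, so

$$\Psi_w\{\mathrm{SVT}_\lambda(Z)Q\}\le\nu+w^{-2}\operatorname{tr}\{Ph(S)\}.$$

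Direct integration gives $h(x)=\frac\lambda2\int_{\lambda^2}^\infty(x-u)_+u^{-3/2}\,du$. The excess to be bounded is therefore at most

$$\frac{\lambda}{2w^2}\int_{\lambda^2}^\infty D(u)u^{-3/2}\,du,\qquad D(u)=\operatorname{tr}\{P(S-u)_+\}-\operatorname{tr}(S_P-u)_+ . \tag{6}$$

*Step 3: The bound $D(u)\le ru$.* Let $\zeta(x)=(u-x)_+$. It differs from $(x-u)_+$ by an affine function, so $D(u)=\operatorname{tr}\{P\zeta(S)\}-\operatorname{tr}\zeta(S_P)$. Jensen's inequality in an eigenbasis of $S_{P^\perp}$ gives $\operatorname{tr}\{P^\perp\zeta(S)\}\ge\operatorname{tr}\zeta(S_{P^\perp})$. Hence

$$D(u)\le\operatorname{tr}\zeta(S)-\operatorname{tr}\zeta(S'),\qquad S'=PSP+P^\perp SP^\perp .$$

The quadratic forms of $S$ and $S'$ agree on $\ker(P^\perp SP)$, which has codimension at most $r$ by (5). By Cauchy interlacing, the $j$th smallest eigenvalue of $S'$ is at most the $(j+r)$th smallest eigenvalue of $S$. The function $\zeta$ is nonincreasing and takes values in $[0,u]$ on $[0,\infty)$. Thus $D(u)\le ru$.

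*Step 4: The bound $D(u)\le2ry^2$.* Let $E_u$ be the spectral projection of $S$ on $(u,\infty)$. Then

$$\operatorname{tr}\{P(S-u)_+\}=\operatorname{tr}\{P(S-u)P\cdot PE_uP\}+\operatorname{tr}J,\qquad J=PSP^\perp E_uP .$$

Because $0\preceq PE_uP\preceq P$, the first term is at most $\operatorname{tr}(S_P-u)_+$. By (5), $J$ has rank at most $r$. Also $J=PSE_uP-PSP\cdot PE_uP$ and $0\preceq PSE_uP\preceq PSP$, so $\|J\|\le2y^2$. Hence $D(u)\le\operatorname{tr}J\le2ry^2$.

*Step 5: Integration.* Since $y<5w/4$, the expression in (6) is at most

$$\frac{r\lambda}{2w^2}\int_0^\infty(u\wedge2y^2)\,u^{-3/2}\,du=\frac{2\sqrt2\,r\lambda y}{w^2}\le\frac{4r\lambda}{w}.\qquad\square$$

Lemma 1 suffices when $\lambda/\varepsilon$ is bounded. For large ratios, we need a comparison on the logarithmic scale.

**Lemma 2.** *Let $b>0$, $a=b+2\lambda$, and $g(z)=z\{(z^2+b^2)/(z^2+a^2)\}^{1/2}$. For every $Z$, there are numbers $f_j\ge0$ such that*

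$$\sigma_j\{\mathrm{SVT}_\lambda(Z)Q\}\le e^{f_j}g\{\sigma_j(ZQ)\},\qquad\sum_jf_j\le r\log(a/b).$$

*Proof.* We dominate $h$ by a rational function that commutes with compression up to rank $r$.

*Step 1: A rational majorant.* Put

$$\varphi(x)=g(\sqrt x)^2=x-(a^2-b^2)+\frac{a^2(a^2-b^2)}{x+a^2}.$$

On $[0,\infty)$, this function is increasing and satisfies $(b/a)^2x\le\varphi(x)\le x$. For $z\ge\lambda$,

$$z^2(z^2+b^2)-(z-\lambda)^2(z^2+a^2)=2\lambda z(z-a)^2+\lambda^2(3z^2-a^2)\ge\lambda^2\{z^2+(2z-a)^2\}.$$

Thus $h\le\varphi$. The squared singular values of $\mathrm{SVT}_\lambda(Z)Q$ are therefore at most the corresponding eigenvalues of $\Xi=\varphi(S)_Q$.

*Step 2: Compression.* The block inversion formula gives $\{(S+a^2)^{-1}\}_Q=(S_Q+a^2-\Gamma)^{-1}$, where $\Gamma\succeq0$ has rank at most $r$. Hence $\Xi-\varphi(S_Q)$ is positive semidefinite of rank at most $r$. Moreover,

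$$\varphi(S_Q)\preceq\Xi\preceq S_Q\preceq(a/b)^2\varphi(S_Q).$$

*Step 3: Determinants.* These four matrices have a common kernel, and we restrict to its orthogonal complement. There $\varphi(S_Q)^{-1/2}\Xi\,\varphi(S_Q)^{-1/2}$ has eigenvalues in $[1,(a/b)^2]$, and at most $r$ of them differ from one. Its determinant is at most $(a/b)^{2r}$. Define $e^{2f_j}\ge1$ as the ratio of the $j$th largest eigenvalues of $\Xi$ and $\varphi(S_Q)$, and set $f_j=0$ for the remaining indices. The product of the ratios is that determinant. $\square$

**Lemma 3.** *Let $\kappa>0$, $\|L\|\le1-\kappa$, $\|AQ\|\le\varepsilon$, and $\|CQ\|\le\varepsilon/\kappa$. Let $C'$ be obtained from $Z=LC+A$ by moving each singular value $z$ into $[0,z]$. Then $\|C'Q\|\le\|ZQ\|\le\varepsilon/\kappa$.*

*Proof.* We have $\|ZQ\|\le(1-\kappa)\varepsilon/\kappa+\varepsilon=\varepsilon/\kappa$, and $C'=RZ$ for a matrix with $\|R\|\le1$. $\square$

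### S1.2 Proof of Theorem 1

*Proof.* We follow a smoothed count of the singular values of $C_tQ$ backward in time. Put $\rho=\varepsilon/\lambda$, $c=\lambda-\varepsilon$, and $Z_l=L_lC_l+A_l$.

*Step 1: The linear step.* Weyl's inequalities give

$$\sigma_{j+r}(Z_l)\le\sigma_j(Z_lQ)\le(1-\kappa)\sigma_j(C_lQ)+\varepsilon. \tag{7}$$

The rank of $C_t$ is the number of singular values of $Z_{t-1}$ above $\lambda$. Therefore

$$\operatorname{rank}(C_t)\le r+\#\{j:(1-\kappa)\sigma_j(C_{t-1}Q)>c\}. \tag{8}$$

*Step 2: The case $\rho\ge1/20$.* Define $w_0=0$ and $w_{i+1}=(w_i+c)/(1-\kappa)$. For $i\ge1$, the convex function $x\mapsto\{(1-\kappa)x-c\}_+/w_i$ vanishes at zero and equals one at $w_{i+1}$. It is thus at most $x/w_{i+1}$ on $[0,w_{i+1}]$. Lemma 1 and (7) yield

$$\Psi_{w_i}(C_{l+1}Q)\le\Psi_{w_{i+1}}(C_lQ)+4r\lambda/w_i .$$

The count in (8) is at most $\Psi_{w_1}(C_{t-1}Q)$. Iterating back to $C_0=0$ bounds it by $4r\lambda\sum_{i=1}^{t-1}1/w_i$.

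Now $w_i=c\sum_{l=1}^i(1-\kappa)^{-l}\ge ci(1+\kappa i/2)$, and so

$$\sum_{i=1}^{t-1}\frac c{w_i}\le1+\int_1^t\frac{dx}{x(1+\kappa x/2)}=1+\log\frac{t(2+\kappa)}{2+\kappa t}\le1+\log\{t\wedge(3/\kappa)\}.$$

Consequently,

$$\operatorname{rank}(C_t)\le r+\frac{4r}{1-\rho}\big[1+\log\{t\wedge(3/\kappa)\}\big].$$

This holds for every $\rho\in(0,1)$. The function $4\log(1/\rho)/(1-\rho)$ is decreasing and is below 13 at $\rho=1/20$, which settles the case.

*Step 3: A logarithmic count for $\rho<1/20$.* Rescale so that $\lambda=1$ and $\varepsilon=\rho$. Put $\Lambda=\log\{1/(12\rho)\}$ and, for $i\ge1$,

$$\psi_i(x)=1\wedge\frac1\Lambda\Big(\log\frac{x}{4\rho i}\Big)_+,\qquad\Phi_i(C)=\sum_j\psi_i\{\sigma_j(C)\}.$$

The function $\psi_i$ is zero for $x\le4\rho i$ and one for $x\ge i/3$. Let $g_i$ be the function in Lemma 2 with $b=i$ and $a=i+2$. We claim that

$$\psi_i\{g_i(x+\rho)\}\le\psi_{i+1}(x)\qquad(x\ge0). \tag{9}$$

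First let $4\rho(i+1)\le x\le(i+1)/3$. Put $z=x+\rho$ and $v=i+5/4$. Then $z\le vx/(i+1)\le v/3$ and $v\le9i/4$, so

$$z^2(v^2-i^2)\le\tfrac9{16}i^2\cdot\tfrac52v\le\tfrac32i^2v\le i^2\{(i+2)^2-v^2\}.$$

Rearranging gives $g_i(z)\le iz/v\le ix/(i+1)$, which implies (9) on this interval. For smaller $x$, the left side of (9) vanishes by monotonicity. For larger $x$, the right side equals one.

*Step 4: Summation.* For $f\ge0$, we have $\psi_i(e^fx)\le\psi_i(x)+f/\Lambda$. Lemma 2, (7), and (9) give

$$\Phi_i(C_{l+1}Q)\le\Phi_{i+1}(C_lQ)+\frac r\Lambda\log\frac{i+2}{i}.$$

Since $c>1/3$, the count in (8) is at most $\Phi_1(C_{t-1}Q)$. Let $n=t\wedge\lceil1/(4\kappa)\rceil$, with $n=t$ when $\kappa=0$. Then

$$\Phi_1(C_{t-1}Q)\le\Phi_n(C_{t-n}Q)+\frac r\Lambda\log\frac{n(n+1)}2 .$$

The first term on the right vanishes. Indeed, either $n=t$ and $C_0=0$, or Lemma 3 gives $\|C_{t-n}Q\|\le\rho/\kappa\le4\rho n$. Hence $\operatorname{rank}(C_t)\le r+(2r/\Lambda)\log n$, where $n\le t\wedge(3/\kappa)$. Finally, $2/\Lambda\le13/\log(1/\rho)$, because $11\log20>13\log12$. $\square$

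### S1.3 Proof of Theorem 2

Every $M\succ0$ with $\|M\|=(1+\tau)^{-1}$ arises in Section 2, together with any $B^\star$ and $\widetilde W$. Give the master one zero observation, so that $N=p+1$ when a second worker has $X_2=\sqrt N M^{1/2}$ and $E_2=\sqrt N M^{-1/2}\widetilde W$. Then $\widehat\Sigma=M$ and $H=I_p$. We use this realization here and in Appendix S1.5.

*Proof.* Direct sums reduce both parts to $r=1$. Part (a) uses the companion form of pole placement (Kailath, 1980).

*Step 1: A minimizer of full rank.* Let $x_i=\{2+i/(n-1)\}/\rho$ for $i=0,\dots,n-1$, and let $J$ be the $n\times n$ upper shift matrix. Choose $u$ so that the companion matrix $J+e_nu^\top$ has eigenvalues $x_i$. It is diagonalized by the matrix $V$ with columns $(1,x_i,\dots,x_i^{n-1})^\top$. Set

$$M=\frac{VV^\top}{(1+\tau)\|V\|^2},\qquad\widetilde W=\varepsilon J,\qquad B^\star=\varepsilon M^{-1}e_nu^\top .$$

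Then $A-\lambda I_n=\lambda V\Delta V^{-1}$, where $\Delta=\operatorname{diag}(\rho x_i-1)$ has diagonal entries in $[1,2]$. The matrix

$$M^{-1}(A-\lambda I_n)=\lambda(1+\tau)\|V\|^2\,V^{-\top}\Delta V^{-1}$$

is symmetric positive definite, so the nuclear norm has gradient $I_n$ there. It satisfies the optimality equation and therefore equals $\widehat C$.

*Step 2: Conditioning.* We have $\|V\|\le n(3/\rho)^{n-1}$. The rows of $V^{-1}$ are the coefficient vectors of the Lagrange polynomials for the nodes $x_i$. Row $i$ has $\ell_1$ norm at most

$$\prod_{j\ne i}\frac{1+x_j}{|x_i-x_j|}\le\frac{\{4(n-1)\}^{n-1}}{i!\,(n-1-i)!}\le(8e)^{n-1}.$$

Using $n\le2^{n-1}$, we obtain

$$\|V\|\,\|V^{-1}\|\le n^{3/2}(24e/\rho)^{n-1}\le y:=(200/\rho)^{n-1}.$$

It follows that $1/\kappa_+\le2y^2\le y^3=t_n$ and $\|\widehat C\|_F\le2\sqrt n\,y^2\sigma_n(\widehat C)\le y^3\sigma_n(\widehat C)$.

*Step 3: Rank of the iterates.* The map in (2) fixes $\widehat C$ and contracts Frobenius distances by the factor $1-\kappa_+$. For $t\ge y^3$, and since $y\ge200$,

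$$\|C_t-\widehat C\|_F\le e^{-y/2}y^3\sigma_n(\widehat C)<\sigma_n(\widehat C).$$

Hence $C_t$ has rank $n$, which proves (a).

*Step 4: Shielding one row at a time.* For (b), take $p=n$, $q=n+1$, and $L_l=I_n$. Let $Q$ keep the first $n$ coordinates, and set $A_lQ=[\varepsilon I_n,0]$. Choose the last column of $A_l$ so that the last column of $Z_l=C_l+A_l$ is $\beta e_{i(l)}$, where $\beta>\lambda$ and the indices $i(l)$ are specified below.

By induction, $C_lQ=[\operatorname{diag}(\xi),0]$ with $\xi\ge0$. Indeed, the rows of $Z_l$ are then orthogonal, so thresholding acts on each row separately. For $i\ne i(l)$, the entry $\xi_i$ becomes $(\xi_i+\varepsilon-\lambda)_+$. For $i=i(l)$, its new value tends to $\xi_i+\varepsilon$ as $\beta\to\infty$.

Define $j_0=0$ and $j_i=\lfloor j_{i-1}/\rho\rfloor+1$, so that $j_n\le\sum_{l<n}\rho^{-l}\le t$. Set $i(l)=i$ when $j_{i-1}<t-l\le j_i$, and $i(l)=n$ at earlier steps. In the limit $\beta\to\infty$, the entry $\xi_i$ at time $t$ is at least

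$$(j_i-j_{i-1})\varepsilon-j_{i-1}(\lambda-\varepsilon)=j_i\varepsilon-j_{i-1}\lambda>0 .$$

For a large finite $\beta$, all $n$ entries are therefore positive. $\square$

### S1.4 Proof of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Theorem 1 bounds the ranks, and orthogonality of the new directions gives the rate. Put $L=(1-\mu)(I_p-M)$ and $\kappa=\mu\vee\kappa_+$.

*Step 1: Existence and rank.* Suppose that $\mathcal U_{t-1}\subseteq\mathcal R$. Then $\|L\Pi_{t-1}\|\le1-\kappa$, so the inner map is a strict contraction and its iterates converge. Their columns lie in $\mathcal R$, and hence $\mathcal U_t\subseteq\mathcal R$. Theorem 1 bounds the rank of every inner iterate by $k(3/\kappa)$. Rank is lower semicontinuous, so the same bound holds for $C_t$.

*Step 2: One round.* Let $F_\mu(C)=F(C)+\frac\mu2\langle(I_p-M)C,C\rangle$. Its smooth part is convex with Hessian $I_p-L\preceq I_p$. The fixed-point equation says that $C_t$ is the unit-step proximal-gradient update for $F_\mu$ from $D_t=\Pi_{t-1}C_t$. For such an update, Lemma 2.3 of Beck & Teboulle (2009) states that, for every $C$,

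$$F_\mu(C)-F_\mu(C_t)\ge\tfrac12\|C_t-D_t\|_F^2+\langle D_t-C,\,C_t-D_t\rangle .$$

Here $C_t-D_t$ equals $G_t=(\Pi_t-\Pi_{t-1})C_t$, which is orthogonal to both $D_t$ and $C_{t-1}$. Put $\delta_t=F_\mu(C_t)-F_\mu(\widehat C)$. The choices $C=C_{t-1}$ and $C=\widehat C$ give

$$\delta_t\le\delta_{t-1}-\tfrac12\|G_t\|_F^2,\qquad\delta_t\le\langle\widehat C,G_t\rangle-\tfrac12\|G_t\|_F^2. \tag{10}$$

*Step 3: Telescoping.* Let $\alpha_0=0$, and let $\alpha_j$ be the positive solution of $\alpha_j^2-\alpha_j=\alpha_{j-1}^2$. Then $\alpha_j\ge(j+1)/2$ for $j\ge1$. Fix $t_0\ge0$ and let $t=t_0+j$. Adding the inequalities in (10) with weights $\alpha_{j-1}^2$ and $\alpha_j$ yields

$$\alpha_j^2\delta_t-\alpha_{j-1}^2\delta_{t-1}\le\alpha_j\langle\widehat C,G_t\rangle-\tfrac12\alpha_j^2\|G_t\|_F^2\le\tfrac12\|(\Pi_t-\Pi_{t-1})\widehat C\|_F^2 .$$

For $t>t_0$, the projections $\Pi_t-\Pi_{t-1}$ are mutually orthogonal and annihilate $C_{t_0}$. Summation gives

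$$\delta_{t_0+j}\le\frac{2\|\widehat C-C_{t_0}\|_F^2}{(j+1)^2}. \tag{11}$$

The objective bound follows from (11) with $t_0=0$, because $F\le F_\mu\le F+\frac\mu2\|\cdot\|_F^2$.

*Step 4: Linear rate.* Let $\mu=0$. All columns lie in $\mathcal R$, so (1) and (11) imply

$$\|C_{t_0+j}-\widehat C\|_F\le\frac{2\|C_{t_0}-\widehat C\|_F}{\sqrt{\kappa_+}\,(j+1)} .$$

Every block of at least $\lfloor2e/\sqrt{\kappa_+}\rfloor$ rounds therefore divides the error by at least $e$. The stated $T$ can be split into $\lceil\log(1/\eta)\rceil$ such blocks. $\square$

Exact inner limits are not essential. Let $C^{(j)}$ denote the inner iterates, and suppose that the master uses $C_t=C^{(j+1)}$. The rank bound is unchanged. With $D_t=\Pi_{t-1}C^{(j)}$, the difference $C_t-D_t$ is $G_t$ plus an orthogonal term of Frobenius norm at most $(1-\kappa)^j\|C_1\|_F$. All inner iterates have Frobenius norm at most $\|C_1\|_F/\kappa$. Each inequality in (10) thus holds with the additive error

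$$e_j=(1-\kappa)^j\|C_1\|_F\big(2\|C_1\|_F/\kappa+\|\widehat C\|_F\big),$$

and the objective bound increases by at most $Te_j$.

*Proof of Proposition 1.* Every plain, inner, and refinement update has the form in Lemma 3 with $\kappa=\kappa_+$, because all columns stay in $\mathcal R$. Induction from zero, with passage to the limit in Algorithm 1, gives $\|CQ\|\le\varepsilon/\kappa_+$ for all iterates. Each matrix $Z$ thresholded during the refinement then satisfies $\sigma_{r+1}(Z)\le\|ZQ\|\le\varepsilon/\kappa_+\le\lambda_2$. $\square$

### S1.5 Proof of Theorem 4

The adversary below is the resisting oracle of Nemirovski (1992). A single query can mix all $r$ signal directions, so we measure progress by the degree of a determinant, as in linear realization theory (Kailath, 1980).

*Proof.* Let $d=n+r$. For $\omega\ge0$, put

$$\theta_\omega=\frac{\sqrt{\ell+\omega}-\sqrt{\kappa+\omega}}{\sqrt{\ell+\omega}+\sqrt{\kappa+\omega}},$$

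and fix $\omega>0$ so small that $\theta_\omega^{2d/r}\ge\frac12\theta_0^{2d/r}$.

*Step 1: A spectral measure.* The map $x(z)=\frac{\ell+\kappa}2-\frac{\ell-\kappa}4(z+z^{-1})$ sends the unit circle onto $[\kappa,\ell]$, and it sends $\theta_\omega$ to $-\omega$. Let $\pi_0$ be the image of the Poisson measure at $\theta_\omega$. If $\phi$ is a polynomial of degree at most $d$, then $z^d\phi\{x(z)\}$ is a polynomial, and its modulus to the power $2/r$ is subharmonic. Hence

$$\int|\phi|^{2/r}d\pi_0\ge\theta_\omega^{2d/r}|\phi(-\omega)|^{2/r}.$$

The polynomials of degree at most $d$ with $\int|\phi|^{2/r}d\pi_0=1$ form a compact set, so their functions $|\phi|^{2/r}$ are equicontinuous on $[\kappa,\ell]$. A sufficiently fine, finitely supported approximation $\pi$ of $\pi_0$ gives each of them integral at least $1/2$. By homogeneity, this probability measure satisfies

$$\int|\phi|^{2/r}d\pi\ge\tfrac14\theta_0^{2d/r}|\phi(-\omega)|^{2/r}\qquad(\deg\phi\le d). \tag{12}$$

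*Step 2: The problems.* Let $\mathcal H=L^2(\pi;\mathbb R^r)$, and let $M_0$ be multiplication by $x$ on $\mathcal H$. The constant functions $e_1,\dots,e_r$ are orthonormal. Put $a_j=(\lambda/\omega)(x+\omega)e_j$. For $p\ge\dim\mathcal H+d$ and a linear isometry $U:\mathcal H\to\mathbb R^p$, define

$$M=UM_0U^\top+\ell(I_p-UU^\top),\qquad A=[Ua_1,\dots,Ua_r,0].$$

This is a noiseless problem with $B^\star=M^{-1}A$ of rank $r$, $M\succeq\kappa I_p$, and $\|M\|=\ell$. Its minimizer is $\widehat C=(\lambda/\omega)[Ue_1,\dots,Ue_r,0]$, because $(A-M\widehat C)/\lambda=[Ue_1,\dots,Ue_r,0]$ is a subgradient of the nuclear norm there.

*Step 3: The adversary.* Initially define $U$ only on $\mathcal W_0=\operatorname{span}(a_1,\dots,a_r)$, which fixes $A$. Suppose that $U$ is defined on $\mathcal W_{i-1}$ when query $v_i$ arrives. Write $v_i=Uu_i+v_i'$, with $u_i\in\mathcal W_{i-1}$ and $v_i'\perp U\mathcal W_{i-1}$. Put $\mathcal W_i=\mathcal W_{i-1}+\operatorname{span}(M_0u_i)$. Extend $U$ isometrically to $\mathcal W_i$, keeping its range orthogonal to $v_1',\dots,v_i'$, and answer $UM_0u_i+\ell v_i'$.

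Decompose the first $r$ columns of the output $C$ in the same way with respect to $U\mathcal W_n$. Extend $U$ to $\mathcal H$, keeping its range orthogonal to all $d$ remainders. The bound on $p$ permits every extension. All answers agree with the final $M$, and the first $r$ columns of $U^\top C$ lie in $\mathcal W_n$.

*Step 4: The degree bound.* By the definition of $\mathcal W_i$, we can write $[u_1,\dots,u_n]=(x+\omega)K(x)$. Here $K(x)=K_0+xK(x)J$, with $K_0$ constant and $J$ a constant strictly upper triangular $n\times n$ matrix. Thus $K(x)=K_0(I_n-xJ)^{-1}$.

The first $r$ columns of $U^\top(\widehat C-C)$ therefore equal $(\lambda/\omega)R(x)$, where, for constant matrices $D_0$ and $D_1$,

$$R(x)=I_r-(x+\omega)\{D_0+xK_0(I_n-xJ)^{-1}D_1\}.$$

Since $\det(I_n-xJ)=1$, the Schur complement formula gives

$$\det R(x)=\det\begin{pmatrix}I_n-xJ&xD_1\\(x+\omega)K_0&I_r-(x+\omega)D_0\end{pmatrix}.$$

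This is a polynomial of degree at most $d$, and it equals one at $-\omega$. Finally, $\|\widehat C\|_F^2=r\lambda^2/\omega^2$. The arithmetic–geometric mean inequality and (12) give

$$\frac{\|C-\widehat C\|_F^2}{\|\widehat C\|_F^2}\ge\frac1r\int\|R\|_F^2\,d\pi\ge\int|\det R|^{2/r}d\pi\ge\frac14\theta_0^{2(1+n/r)}.\qquad\square$$
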